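\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{Differentially Private Optimization Algorithms\\ with Error Independent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two $\epsilon$-differentially private algorithms for minimizing a smooth, $\mu$-strongly convex empirical risk over $\RR^d$ when the gradients of the $n$ losses have $L_1$ sensitivity $S_1$. The known error bound for Nesterov's method with optimally divided Laplace noise has order $\sqrt\kappa\, dS_1^2/(\mu n^2\epsilon^2)$, where $\kappa$ is the condition number. Our first algorithm removes the factor $\sqrt\kappa$, pays no logarithm in exchange, and runs in polynomial time. Its error is minimax optimal up to an absolute constant for all $n$, $d$, $\kappa$ and $\epsilon\le1$. Our second algorithm keeps the accelerated cost. It evaluates $O(\sqrt\kappa\ln(3nd\kappa/\epsilon))$ gradients in expectation and replaces the factor $\sqrt\kappa$ in the error by $\ln(3d/\epsilon)$.
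\end{abstract}

\section{Introduction}

A model fitted to personal records may disclose those records. Differential privacy limits this risk by requiring that no single record has much influence on the distribution of what is published \cite{DR}. In empirical risk minimization, the usual way to meet the requirement is to add noise to the gradients of a first-order method. Every iteration then uses a part of the privacy budget. An ill-conditioned problem needs more iterations, so it is solved less accurately.

We ask whether this loss of accuracy is necessary in the setting of Kuru, Birbil, G\"urb\"uzbalaban and Y{\i}ld{\i}r{\i}m \cite{KBGY}. The objective $F$ is an average of $n$ losses on $\RR^d$. It is $\mu$-strongly convex and $L$-smooth, and the gradients of any two losses differ by at most $S_1$ in the $L_1$ norm. Those authors run Nesterov's accelerated gradient method (NAG) with Laplace noise and a stepsize $\alpha\le 1/L$, and they find the best division of the budget $\epsilon$ among $T$ iterations. With initial error $E_0$, their result \cite[Theorem 4.1, Proposition 4.2, Remark 4.1]{KBGY} reads
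\begin{equation}\label{eq:old}
\EE F(x_T)-F^*\le(1-\sqrt{\mu\alpha})^TE_0+\frac{dS_1^2}{n^2\epsilon^2}\,\alpha(1+\alpha L)\Big(\sum_{t=0}^{T-1}(1-\sqrt{\mu\alpha})^{t/3}\Big)^3 .
\end{equation}
Let $\kappa=L/\mu$. Once the coefficient of $E_0$ is below $1/8$, the sum is at least $1/(2\sqrt{\mu\alpha})$. The second term is then at least $\frac18\sqrt\kappa\,dS_1^2/(\mu n^2\epsilon^2)$, and the choice $\alpha=1/L$ attains this order.

Other methods avoid the factor $\sqrt\kappa$ at a price. The exponential mechanism combined with localization has error of order $d^2G^2/(\mu n^2\epsilon^2)$ for losses that are $G$-Lipschitz in the Euclidean norm \cite{BST,GTU}; see \cite{LWMW,Lowy} for recent efficient algorithms under Euclidean assumptions. Since $G$ may be of order $S_1$, this trades $\sqrt\kappa$ for $d$. Objective perturbation \cite{CMS,KST} with Laplace noise \cite{AS} has error of order $dS_1^2/(\mu n^2\epsilon^2)$, provided that the budget also covers a ratio of Hessian determinants. This ratio can be as large as $(1+(\kappa-1)/n)^d$, and its exponent drops to one for generalized linear models. The same ratio appears in the recent finite-iteration analysis of \cite{WA}. Ghazi et al.\ \cite{GGKKM} study sparse and $L_1$-bounded gradients. They nearly determine the error of mean estimation, which is a quadratic case of our problem, but their optimization bounds under $\epsilon$-differential privacy do not reach that error.

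\smallskip
\textbf{Contributions:} We show that, for every condition number, the minimax error is within absolute constant factors of
\begin{equation}\label{eq:rate}
\cR:=\frac{S_1^2}{\mu}\min\Big\{1,\ \frac1{n\epsilon}\ln\Big(1+\frac d{n\epsilon}\Big)\Big\}\ \le\ \frac{dS_1^2}{\mu n^2\epsilon^2},
\end{equation}
and that it is attained in polynomial time (Theorem \ref{thm:main}). The lower bound is essentially the one in \cite{GGKKM}; the upper bound is the new part. Like the localization methods of \cite{BST,FKT,GTU}, our first algorithm works on shrinking sets. It halves a cube by three calls to the exponential mechanism \cite{MT}. The score of each call is constant on a large cube around the minimizer, and its base measure is centered at the previous answer. A call then pays almost only for the coordinates that the previous call got wrong. This makes the losses summable over all scales, which is why no logarithm is lost.

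The running time of the first algorithm is a polynomial of high degree. Our second algorithm has the gradient count of NAG, up to a logarithm and in expectation, and its error is $O(\ln(3d/\epsilon)\,dS_1^2/(\mu n^2\epsilon^2))$ (Theorem \ref{thm:acc}). It scores a point by the gradient norms at nearby points, an idea taken from \cite{RA,ALD}. Exact sampling from the mechanism of \cite{ALD} is described there as intractable. We construct a variant that can be sampled exactly with fewer than two runs of noiseless NAG on average. We then apply it in stages, using recursive regularization \cite{AZ,FKT} and the cube-root budget rule of \cite{KBGY}.

Two limitations should be stated. In \cite{KBGY} every iterate may be published. Here the output of every stage may be published, but the computations within a stage, and their duration, must stay with the data holder. Also, our constants are large and not optimized, and we report no experiments.

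\section{Preliminaries}

For a dataset $Y=(y_1,\dots,y_n)\in\mathcal Y^n$, we want to solve
\[
\min_{x\in\RR^d}F(x),\qquad F(x)=F_Y(x)=\frac1n\sum_{i=1}^nf(x;y_i).
\]
The minimizer is $x^*$ and the minimum is $F^*$. Two datasets are neighbors if they differ in one entry. Throughout, $0<\epsilon\le1$, the norm $\norm\cdot$ is Euclidean, and $C$ is an absolute constant that may change between occurrences. Running times refer to exact real arithmetic. Appendix \ref{app:known} collects the definitions and the known results that we use.

\begin{asmp}[$L_1$ sensitivity]\label{as:sens}
The losses are continuously differentiable, and $\norm{\nabla f(x;y)-\nabla f(x;y')}_1\le S_1$ for all $x,y,y'$.
\end{asmp}

\begin{asmp}[Curvature]\label{as:curv}
For every dataset $Y$, we have $F_Y\in\mathcal S_{\mu,L}(\RR^d)$.
\end{asmp}

Regularized logistic regression with $L_1$-bounded covariates, the example in \cite{KBGY}, satisfies both assumptions.

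Put $\Delta=S_1/n$. Fix an element $y_\circ\in\mathcal Y$ without looking at the data, and let $f_\circ=f(\cdot;y_\circ)$. By Assumption \ref{as:sens}, for neighbors $Y$ and $Y'$,
\begin{equation}\label{eq:lip}
F_Y-F_{Y'}\text{ is $\Delta$-Lipschitz and }F_Y-f_\circ\text{ is $S_1$-Lipschitz with respect to }\norm\cdot_\infty .
\end{equation}
Both algorithms take as input a public point $\bar x$ with $\norm{\nabla f_\circ(\bar x)}\le S_1$. Such points exist, since $x^*$ is one, and finding one does not involve the data. For logistic regression, $\bar x=0$ works. As $\norm{\nabla F(\bar x)}\le2S_1$, strong convexity gives
\begin{equation}\label{eq:start}
\norm{\bar x-x^*}\le2S_1/\mu,\qquad F(\bar x)-F^*\le2S_1^2/\mu .
\end{equation}

Cubes are closed and parallel to the axes. For a cube $\cC$ of side $D$, write $F_\cC=\min_\cC F$. Let $c(\cC)\in\cC$ be a point, selected by a fixed rule that does not use the data, with $f_\circ(c(\cC))\le\min_\cC f_\circ+S_1D$. By \eqref{eq:lip},
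\begin{equation}\label{eq:ref}
F(c(\cC))-F_\cC\le2S_1D .
\end{equation}

\section{Differentially Private Cube Halving Algorithm}

By \eqref{eq:ref}, it is enough to find privately a small cube $\cC$ for which $F_\cC$ is close to $F^*$. The cube need not contain $x^*$. Our algorithm, abbreviated DP-CH, finds it by repeating the following operation.

\medskip
\noindent\textbf{Halve}$(\cC,b,M)$. The inputs are a cube $\cC$ of side $D$ and numbers $b\ge\Delta$ and $M\ge1$. Set $w=D/24$, $r_m=2mw$ and $z_0=c(\cC)$. On the cube $\cD_m=\cC+[-r_m,r_m]^d$, define
\[
Q_m(z)=\min\{F(x):x\in\cC,\ \norm{x-z}_\infty\le r_m\},\qquad m=0,1,2,3.
\]
For $m=1,2,3$, draw $z_m$ from the density on $\cD_m$ proportional to
\begin{equation}\label{eq:draw}
\exp\Big(-\frac Mw\norm{z-z_{m-1}}_1-\frac{Q_m(z)}{bD}\Big).
\end{equation}
Return the cube $z_3+[-r_3,r_3]^d$, whose side is $D/2$.
\medskip

To leave room for an approximate sampler, we allow each draw to have any density that is pointwise within a factor $e^{\pm\Delta/(2b)}$ of the normalized density \eqref{eq:draw}. We call such a draw \emph{admissible}.

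The parameters of DP-CH are
\begin{gather*}
u=\frac d{n\epsilon},\qquad\Lambda=\max\{1,\ln u\},\qquad\bar b=\frac{72\Delta}\epsilon,\\
D_j=\frac{2^j\Lambda\bar b}\mu,\qquad b_j=2^{|j|/4}\,\bar b,\qquad M_j=\Lambda+2\max\{j,0\},\qquad j\in\ZZ .
\end{gather*}
Let $J$ be the least nonnegative integer with $D_J\ge4S_1/\mu$, and let $j_0=\min\{0,\lfloor\log_2u\rfloor\}$. If $\ln(1+u)>n\epsilon$, DP-CH returns $\hat x=\bar x$. Otherwise it starts from the cube $\cC_J$ of side $D_J$ centered at $\bar x$, computes
\[
\cC_{j-1}=\textbf{Halve}(\cC_j,b_j,M_j),\qquad j=J,J-1,\dots,j_0,
\]
and returns $\hat x=c(\cC_{j_0-1})$.

\begin{prop}\label{prop:priv}
Under Assumption \ref{as:sens}, DP-CH with admissible draws is $\epsilon$-differentially private, even if all draws are published.
\end{prop}

\begin{proof}
Fix the earlier draws and two neighbors $Y,Y'$. By \eqref{eq:lip}, the values of $F_Y-F_{Y'}$ on $\cC$ lie in an interval of length $\Delta D$. The difference of the two functions $Q_m$ takes its values in the same interval. Hence the two normalized densities \eqref{eq:draw} are within a factor $e^{\pm\Delta/b}$, and an admissible draw is $2\Delta/b$-differentially private. Since $\sum_{j\in\ZZ}2^{-|j|/4}<12$, Theorem \ref{thm:comp} bounds the total privacy loss by $3\cdot12\cdot2\Delta/\bar b=\epsilon$.
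\end{proof}

\subsection{Analysis of DP-CH}

We first explain the role of the three draws, ignoring constants and the factor $M$. The first draw raises the minimum by about $dbD$, as usual for the exponential mechanism. This is acceptable for $D\le b/\mu$, but not for larger cubes. By strong convexity, however, a draw with loss $E$ misplaces only about $E/(\mu D^2)$ coordinates. The next draw loses about $bD$ for each misplaced coordinate and almost nothing for the others. The three losses are therefore about
\[
dbD,\qquad\frac{db^2}\mu,\qquad\frac{db^2}\mu\cdot\frac b{\mu D}.
\]
Only the last of these is summable over the dyadic scales $D\ge b/\mu$. The next lemma, proved in Appendix \ref{app:halve}, is the precise statement.

\begin{lem}\label{lem:halve}
Let Assumption \ref{as:sens} hold and let $F$ be $\mu$-strongly convex. Let $\cC'$ be the output of \textup{\textbf{Halve}}$(\cC,b,M)$ with admissible draws, and put $q=Mb/(\mu D)$. Then
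\begin{align}
\EE F_{\cC'}-F_\cC&\le CMdbD,\label{eq:small}\\
\EE F_{\cC'}-F_\cC&\le C(1+q)^2e^{-M}dbD+C\min\{q^2MdbD,\ q^3S_1D\}.\label{eq:large}
\end{align}
\end{lem}

Adding these bounds over the scales gives our main result. Appendix \ref{app:main} contains the proof.

\begin{thm}\label{thm:main}
Under Assumption \ref{as:sens}, DP-CH is $\epsilon$-differentially private, and on every dataset for which $F$ is $\mu$-strongly convex,
\[
\EE F(\hat x)-F^*\le C\,\cR\le C\,\frac{dS_1^2}{\mu n^2\epsilon^2}.
\]
If Assumption \ref{as:curv} also holds, DP-CH can be implemented with a number of arithmetic operations, uniform random numbers, and evaluations of the losses and their gradients that is polynomial in $d$, $n$, $\kappa$ and $1/\epsilon$ in the worst case.
\end{thm}

The privacy and error statements need no hypothesis beyond those of \eqref{eq:old}, and they do not use smoothness.

\subsection{Lower bound from the quadratic case}

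The rate $\cR$ cannot be improved even for a perfectly conditioned quadratic. In substance this is the mean estimation bound of \cite{GGKKM}. Appendix \ref{app:lower} follows their block construction to prove it in our normalization and for all parameter values.

\begin{prop}\label{prop:lower}
Let $\mathcal Y=\{y\in\RR^d:\norm y_1\le S_1/2\}$ and $f(x;y)=\frac\mu2\norm x^2-y^\top x$, so that Assumptions \ref{as:sens} and \ref{as:curv} hold for every $L\ge\mu$. Every $\epsilon$-differentially private algorithm has $\EE F(\hat x)-F^*\ge\cR/576$ on some dataset.
\end{prop}

\section{Differentially Private Accelerated Algorithm}

We now turn to the number of gradient evaluations. Assumptions \ref{as:sens} and \ref{as:curv} hold throughout this section. We first show how to publish a point close to $x^*$, and then use several stages to obtain a small objective error.

\subsection{NAG with a private release}

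Set
\begin{equation}\label{eq:par}
\ell=\ln\frac{3d}\epsilon,\qquad b=\frac{4\Delta}\epsilon,\qquad h=\frac\epsilon d,\qquad\tau=hb,\qquad\sigma=\frac{12b}\mu\sqrt{\frac\ell d}.
\end{equation}
Let $\varphi$ be the probability density on $\RR^d$ proportional to $e^{-\norm z/\sigma}$. Output perturbation \cite{CMS} adds noise of this form to $x^*$, with scale $\Delta/(\mu\epsilon)$. Our scale is smaller by a factor of order $\sqrt{d/\ell}$. To keep privacy, we raise the density in the directions in which other datasets can move the minimizer, in the spirit of the extension theorem of \cite{BCSZ}.

For $v\in\ZZ^d$, let $\norm v_0$ be the number of its nonzero entries, and let $v^-=v-\operatorname{sign}(v)$, where the sign is taken entrywise. Run noiseless NAG on $F(x)-\tau v^\top x$, and let $x_v$ be the first iterate with
\begin{equation}\label{eq:xv}
\norm{\nabla F(x_v)-\tau v}\le\tau .
\end{equation}
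The run starts at a given public point $x_{\rm init}$ if $v=0$, and at $x_{v^-}$ otherwise. Define
\[
p_v(z)=e^{-h\norm v_1}\varphi(z-x_v),\qquad p(z)=\sup_{v\in\ZZ^d}p_v(z),\qquad Z=\int p .
\]
Then $1\le Z\le\sum_ve^{-h\norm v_1}<\infty$. The point to be published has density $p/Z$.

\begin{prop}\label{prop:relpriv}
A draw from $p/Z$ is $\epsilon$-differentially private.
\end{prop}

\begin{proof}
Put
\[
\tilde U(z)=\inf_{v\in\ZZ^d}\Big\{h\norm v_1+\frac{\norm{z-x_v}}\sigma\Big\},\qquad
U(z)=\inf_{x\in\RR^d}\Big\{\frac{\norm{\nabla F(x)}_1}b+\frac{\norm{z-x}}\sigma\Big\},
\]
so that $p$ is proportional to $e^{-\tilde U}$. The map $\nabla F$ is a bijection with a $1/\mu$-Lipschitz inverse. Given $v$, the solution of $\nabla F(x)=\tau v$ is thus within $\tau/\mu$ of $x_v$, which gives $U\le\tilde U+\tau/(\mu\sigma)$.

Conversely, given $x$, let $v$ be $\nabla F(x)/\tau$ with every entry rounded toward zero. Then $h\norm v_1\le\norm{\nabla F(x)}_1/b$ and $\norm{x-x_v}\le(\sqrt d+1)\tau/\mu$. Hence $\tilde U\le U+(\sqrt d+1)\tau/(\mu\sigma)$.

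Between neighbors, $U$ changes by at most $\Delta/b$. So $\tilde U$ changes by at most
\[
\frac\Delta b+\frac{3\sqrt d\,\tau}{\mu\sigma}=\frac\epsilon4+\frac\epsilon{4\sqrt\ell}\le\frac\epsilon2,
\]
and the normalized density changes by a factor of at most $e^\epsilon$.
\end{proof}

The definition of $p$ involves infinitely many runs of NAG, but we can sample from it without evaluating it. As in the Karp--Luby method for unions of sets \cite{KLM}, each part of the mass is charged to the first index that covers it. Give $v$ the weight
\[
\omega_v=\exp(-h\norm v_1-7\ell\norm v_0).
\]
Order $\ZZ^d$ by decreasing weight, break ties lexicographically, and denote this order by $\prec$. The first element is $0$, each element has finitely many predecessors, and $v^-\prec v$ for $v\neq0$. Therefore
\[
p=\sum_v\delta_v,\qquad\text{where}\quad\delta_0=p_0,\quad\delta_v=\Big(p_v-\max_{v'\prec v}p_{v'}\Big)_+\quad(v\ne0).
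\]
For $v\ne0$, let $t_v=4\sqrt{\ell\norm v_0/d}$, and call $v$ \emph{active} if $t_v<1$ and $x_v\ne x_{v^-}$. For such $v$, let $\varphi_v$ be the density $\varphi(\cdot-x_{v^-})$ conditioned on the cone
\[
\mathcal K_v=\big\{z:(z-x_{v^-})^\top(x_v-x_{v^-})>t_v\norm{z-x_{v^-}}\,\norm{x_v-x_{v^-}}\big\}.
\]
A draw from $\varphi_v$ consists of a Gamma distributed radius and an independent uniform direction in a spherical cap. We also call $0$ active and set $\varphi_0=p_0$. The next lemma, proved in Appendix \ref{app:cone}, shows that the increments $\delta_v$ with $v\ne0$ have very little mass.

\begin{lem}\label{lem:cone}
If $v$ is active, then $\delta_v\le\omega_v\varphi_v$. Otherwise $\delta_v=0$. Moreover, $\sum_v\omega_v^{1/2}\le1.1$.
\end{lem}

\noindent\textbf{Release}$(F,\epsilon,x_{\rm init})$. Repeat the following round until a point is returned.
\begin{enumerate}
\item Draw $v$ with probability proportional to $\omega_v$. The entries of $v$ are independent.
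\item Compute $x_{v'}$ for all $v'\preceq v$.
\item If $v$ is active, draw $z$ from $\varphi_v$ and return it with probability $\delta_v(z)/(\omega_v\varphi_v(z))$.
\end{enumerate}

Typically the first round draws $v=0$, and the procedure runs NAG once and adds noise. The other rounds are too rare to affect the order of the cost or of the error, as we verify in Appendix \ref{app:release}.

\begin{prop}\label{prop:release}
The output $z$ of \textup{\textbf{Release}} has density exactly $p/Z$, and
\[
\EE\norm{z-x^*}^2\le C\frac{\ell\,d\Delta^2}{\mu^2\epsilon^2},\qquad
\EE\norm{z-x^*}_\infty^2\le C\frac{\ell^2\Delta^2}{\mu^2\epsilon^2}.
\]
The expected number of NAG runs is less than two. Each run evaluates $\nabla F$ at most $C\sqrt\kappa\ln\big(2d\kappa(1+\mu\norm{x_{\rm init}-x^*}/\Delta)\big)$ times.
\end{prop}

\subsection{Multi-stage release}

Converting the distance bound into an objective error by smoothness would cost a factor $\kappa$. We avoid it by adding curvature around each published point. Let $K=\lceil\log_8\kappa\rceil$ and
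\[
\mu_k=8^k\mu,\qquad L_k=L+\mu_k-\mu,\qquad\epsilon_k=2^{-k-1}\epsilon .
\]
The multi-stage algorithm, DP-MR, starts with $F_0=F$ and $z_{-1}=\bar x$. For $k=0,\dots,K$, it sets
\begin{equation}\label{eq:stages}
z_k=\textbf{Release}(F_k,\epsilon_k,z_{k-1}),\qquad F_{k+1}(x)=F_k(x)+\frac{7\mu_k}2\norm{x-z_k}^2 .
\end{equation}
Stage $k$ uses $\mu_k,L_k,\epsilon_k$ in place of $\mu,L,\epsilon$. Up to a logarithm, its contribution to the error is proportional to $8^{-k}/\epsilon_k^2$, and the rule of \cite[Proposition 4.2]{KBGY} then suggests $\epsilon_k\propto8^{-k/3}$. Thus the early stages receive most of the budget, whereas noisy NAG spends most of it late.

\begin{thm}\label{thm:acc}
Under Assumptions \ref{as:sens} and \ref{as:curv}, the sequence $(z_0,\dots,z_K)$ is $\epsilon$-differentially private, and
\[
\EE F(z_K)-F^*\le C\ln\Big(\frac{3d}\epsilon\Big)\frac{dS_1^2}{\mu n^2\epsilon^2}.
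\]
On every dataset, the expected number of evaluations of $\nabla F$ is at most $C\sqrt\kappa\ln(3nd\kappa/\epsilon)$.
\end{thm}

The proof is in Appendix \ref{app:acc}. The error is of smaller order than \eqref{eq:old} whenever $\kappa\gg\ln^2(3d/\epsilon)$.

\begin{rem}
For $d>n\epsilon$, one stage is enough. Let $\tilde z$ minimize $f_\circ(x)+S_1\norm{x-z_0}_\infty$, which requires no further access to the data; a related $L_\infty$ post-processing is used in \cite{GGKKM}. With $\psi=F-f_\circ$, two applications of \eqref{eq:lip} give
\begin{align*}
F(\tilde z)&\le f_\circ(\tilde z)+S_1\norm{\tilde z-z_0}_\infty+\psi(z_0)\\
&\le f_\circ(x^*)+S_1\norm{x^*-z_0}_\infty+\psi(z_0)\le F^*+2S_1\norm{x^*-z_0}_\infty .
\end{align*}
By Proposition \ref{prop:release}, the expected error of $\tilde z$ is at most $C\ell S_1^2/(\mu n\epsilon)$. Selecting $z_K$, $\tilde z$ or $\bar x$ according to $(n,d,\epsilon)$ therefore gives error at most $C\ell\,\cR$ in all regimes.
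\end{rem}

\section{Conclusions}

Under bounded $L_1$ sensitivity, private strongly convex minimization has the same minimax error as private mean estimation, up to an absolute constant. The factor $\sqrt\kappa$ in \eqref{eq:old} is therefore not inherent in the problem. It can be removed in polynomial time, and it can be replaced by one logarithm at the expected gradient cost of an accelerated method.

We do not know whether a single algorithm attains both the error $C\cR$ and the gradient count of Theorem \ref{thm:acc}. We also leave open whether that count can be guaranteed in the worst case, and whether subsampling can lower the cost further.

\appendix
\section{Definitions and Known Results}\label{app:known}

\begin{defn}
The class $\mathcal S_{\mu,L}(\RR^d)$ consists of the continuously differentiable functions $G$ such that, for all $x$ and $x'$,
\[
\tfrac\mu2\norm{x-x'}^2\le G(x)-G(x')-\nabla G(x')^\top(x-x')\le\tfrac L2\norm{x-x'}^2 .
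\]
The first inequality alone is $\mu$-strong convexity.
\end{defn}

\begin{defn}
An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(Y)\in O]\le e^\epsilon\Pr[\mathcal A(Y')\in O]$ for all neighbors $Y,Y'$ and all measurable sets $O$.
\end{defn}

\begin{thm}[Composition \cite{DR}]\label{thm:comp}
If the $i$th output of a procedure is $\epsilon_i$-differentially private for every fixed value of the earlier outputs, then the whole sequence, and every function of it, is $\sum_i\epsilon_i$-differentially private.
\end{thm}

\begin{thm}[Gradient methods \cite{Nes,Beck}]\label{thm:nag}
Let $G\in\mathcal S_{\mu,L}(\RR^d)$, and let the starting point be at distance $R$ from the minimizer. After $t$ steps of NAG with stepsize $1/L$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the error is at most $LR^2e^{-t/\sqrt\kappa}$. In particular, the squared gradient norm is at most $2L^2R^2e^{-t/\sqrt\kappa}$. On a compact convex set of diameter $R$, projected gradient descent with stepsize $1/L$ has error at most $LR^2/(2t)$.
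\end{thm}

\begin{thm}[Spherical caps {\cite[Lemma 2.2]{Ball}}]\label{thm:cap}
If $\theta$ is uniform on the unit sphere of $\RR^d$, $a$ is a unit vector and $t\ge0$, then $\Pr[a^\top\theta\ge t]\le e^{-dt^2/2}$.
\end{thm}

\begin{thm}[Isoperimetry \cite{AK,LS}]\label{thm:iso}
Let $\nu$ be a probability measure with a continuous log-concave density on a convex body of diameter $R$. If the body is divided into two polyhedral parts $A$ and $A^c$, the integral of the density over their common boundary is at least $\min\{\nu(A),\nu(A^c)\}/R$.
\end{thm}

\begin{thm}[Conductance \cite{SJ}]\label{thm:cond}
Let $P$ be a finite reversible Markov chain with positive stationary law $\pi$ and $P_{ii}\ge1/2$ for all $i$. Suppose that $\sum_{i\in A,j\notin A}\pi_iP_{ij}\ge\Phi\min\{\pi(A),\pi(A^c)\}$ for all sets $A$, where $0<\Phi\le1$. Then $|P^t_{ij}/\pi_j-1|\le(1-\Phi^2/2)^t/\min_k\pi_k$ for all $i,j,t$.
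\end{thm}

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:halve}}\label{app:halve}

Let $\tilde x$ minimize $F$ on $\cC$. For $m=0,\dots,3$, put
\[
E_m=\EE Q_m(z_m)-F_\cC,\qquad s_m=\#\{i:|z_{m,i}-\tilde x_i|>r_m+w\}.
\]
We have $E_0\le2S_1D$ by \eqref{eq:ref}. Since $F_{\cC'}\le Q_3(z_3)$, it suffices to bound $E_3$.

Let $x$ attain the minimum that defines $Q_m(z_m)$. Each index counted by $s_m$ satisfies $|x_i-\tilde x_i|>w$. Strong convexity and the optimality of $\tilde x$ give $F(x)-F_\cC\ge\frac\mu2\norm{x-\tilde x}^2$. Hence
\begin{equation}\label{eq:count}
\EE s_m\le\min\{d,\ 2E_m/(\mu w^2)\}.
\end{equation}

Now fix $m\ge1$ and condition on $z_{m-1}$. Let $\pi$ be the law of $z_{m-1}$ plus independent Laplace variables of scale $w/M$. Let $A=\tilde x+[-r_m,r_m]^d$. Then $A\subseteq\cD_m$, and $Q_m=F_\cC$ on $A$. The probability $\pi(A)$ is a product of $d$ factors, which we bound in two ways.

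If $i$ is not counted by $s_{m-1}$, then $|z_{m-1,i}-\tilde x_i|\le r_m-w$. The $i$th factor is then at least $1-e^{-M}\ge\exp(-2e^{-M})$. For every $i$, all points of $[\tilde x_i-w,\tilde x_i+w]$ are within $D+r_{m-1}+w\le29w$ of $z_{m-1,i}$. So the $i$th factor is at least $2w\cdot\frac M{2w}e^{-29M}\ge e^{-29M}$. Consequently,
\[
\ln\frac1{\pi(A)}\le2de^{-M}+29Ms_{m-1}.
\]

The law \eqref{eq:draw} is $\nu(dz)=W^{-1}e^{-(Q_m(z)-F_\cC)/(bD)}\pi(dz)$ on $\cD_m$, with normalizing constant $W\ge\pi(A)$. By Jensen's inequality,
\[
\int\frac{Q_m-F_\cC}{bD}\,d\nu\le\ln\int e^{(Q_m-F_\cC)/(bD)}\,d\nu=\ln\frac{\pi(\cD_m)}W\le\ln\frac1{\pi(A)}.
\]
The law of an admissible draw is at most $2\nu$, and $Q_m\ge F_\cC$. Taking expectations, we obtain
\[
E_m\le4e^{-M}dbD+58MbD\,\EE s_{m-1}.
\]
The two bounds in \eqref{eq:count} now yield, for $m=1,2,3$,
\[
E_m\le62MdbD\qquad\text{and}\qquad E_m\le4e^{-M}dbD+CqE_{m-1}.
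\]
The first inequality with $m=3$ gives \eqref{eq:small}. For \eqref{eq:large}, apply the second one twice and use $E_1\le62MdbD$, or apply it three times and use $E_0\le2S_1D$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Privacy is Proposition \ref{prop:priv}. If $\ln(1+u)>n\epsilon$, the error bound follows from \eqref{eq:start} and there is nothing to compute. Assume from now on that $\ln(1+u)\le n\epsilon$.

\paragraph{Error.} By \eqref{eq:start}, $x^*\in\cC_J$, so
\[
F(\hat x)-F^*=\big(F(\hat x)-F_{\cC_{j_0-1}}\big)+\sum_{j=j_0}^J\big(F_{\cC_{j-1}}-F_{\cC_j}\big).
\]
Put $\Gamma=S_1^2/(\mu n\epsilon)$ and $B=\Gamma\Lambda\min\{1,u\}$. Then $B\le\Gamma\ln(1+u)/\ln2=\cR/\ln2$. The choice of parameters gives
\[
db_jD_j=72^2\,2^{j+|j|/4}\,\Gamma\Lambda u,\qquad S_1D_j=72\cdot2^j\,\Gamma\Lambda .
\]
By \eqref{eq:ref}, the first term is at most $2S_1D_{j_0-1}\le72B$. To the $j$th summand we apply Lemma \ref{lem:halve}, conditionally on $\cC_j$.

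Negative indices occur only if $u<1$, and then $M_j=\Lambda=1$. By \eqref{eq:small}, such a summand has expectation at most $C2^{-3|j|/4}B$.

For $j\ge0$, we have
\[
M_j\le(1+2j)\Lambda,\qquad q_j:=\frac{M_jb_j}{\mu D_j}\le(1+2j)2^{-3j/4}\le C,\qquad e^{-M_j}\le e^{-2j}\min\{1,1/u\}.
\]
So the first term of \eqref{eq:large} is at most $C2^{5j/4}e^{-2j}B$. For its second term, we use
\begin{align*}
q_j^2M_jdb_jD_j&\le C(1+2j)^32^{-j/4}B&&\text{if }u\le1,\\
q_j^3S_1D_j&\le C(1+2j)^32^{-5j/4}B&&\text{if }u>1.
\end{align*}
All these bounds are summable in $j$, and their total is at most $CB\le C\cR$.

\paragraph{Running time.} We use the grid walk of Applegate and Kannan \cite{AK}, as Bassily et al.\ \cite{BST} do. We include the argument because $Q_m$ can only be evaluated approximately. The definitions give $2^J\le n$ and $2^{-j_0}\le2n$. Hence there are $O(\ln(2n))$ draws, and $M_j$, $b_j/\Delta$, $LD_J/b_j$ and $LD_J/S_1$ are polynomially bounded. Each point $c(\cC)$ takes polynomially many projected gradient steps on $f_\circ$, by Theorem \ref{thm:nag}.

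Consider one draw. Write \eqref{eq:draw} as $e^{-V}$, let $\nu$ be the corresponding law, and let $a\le3D/2$ be the side of $\cD_m$. The function $Q_m$ is a partial minimum of a jointly convex function, so $V$ is convex.

We next bound its Lipschitz constant. Since $\cC_{j-1}\subseteq\cC_j+[-D_j/2,D_j/2]^d$, every point of every $\cC_j$ is within $2D_J$ of $x^*$ in $\norm\cdot_\infty$. Thus $\norm{\nabla F}_1\le2dLD_J$ on $\cC$. The feasible set in $Q_m(z)$ is a product of intervals whose endpoints are $1$-Lipschitz in the respective coordinates of $z$. It follows that $V$ is $H$-Lipschitz with respect to $\norm\cdot_\infty$, where
\[
H=\frac{Md}w+\frac{2dLD_J}{bD},\qquad aH\le36Md+\frac{3dLD_J}b .
\]

Let $\eta=\Delta/(6b)$ and $N=\lceil aH/\eta\rceil$, and divide $\cD_m$ into $N^d$ equal cubic cells. For a cell $i$, let $\tilde V_i$ approximate $V$ at its center to within $\eta/2$. This number is computed when needed, deterministically, by polynomially many projected gradient steps. Then $|\tilde V_i-V|\le\eta$ on the whole cell. Let $\pi_i\propto e^{-\tilde V_i}$ be a probability vector. On cell $i$, the value $\pi_i(N/a)^d$ is within a factor $e^{\pm2\eta}$ of the density of $\nu$.

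Run the following Metropolis chain on the cells. With probability $1/2$ it stays. Otherwise it picks one of the $2d$ coordinate directions uniformly and, if there is an adjacent cell $j$ in that direction, moves there with probability $\min\{1,e^{\tilde V_i-\tilde V_j}\}$. For adjacent cells, $\pi_iP_{ij}=\min\{\pi_i,\pi_j\}/(4d)$. The integral of the density of $\nu$ over their common face is at most $e^{2\eta}(N/a)\min\{\pi_i,\pi_j\}$. For a set $A$ of cells, Theorem \ref{thm:iso} with $R=a\sqrt d$ therefore gives
\[
\sum_{i\in A,\,j\notin A}\pi_iP_{ij}\ge\frac{e^{-2\eta}a}{4dN}\cdot\frac{\min\{\nu(A),\nu(A^c)\}}{a\sqrt d}\ge\frac{\min\{\pi(A),\pi(A^c)\}}{8d^{3/2}N}.
\]
Also, $\ln(1/\min_i\pi_i)\le d\ln N+aH+\eta$. By Theorem \ref{thm:cond}, after a fixed polynomial number of steps from any cell, the law of the chain is within a factor $e^{\pm\eta}$ of $\pi$. A uniform point of the final cell then has a density within a factor $e^{\pm3\eta}$ of that of $\nu$. Since $3\eta=\Delta/(2b)$, this draw is admissible. \qed

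\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Here $F(x)-F^*=\norm{\mu x-\bar y}^2/(2\mu)$, where $\bar y$ is the mean of the records. Take positive integers $s$ and $k$ with
\begin{equation}\label{eq:sk}
s\le d,\qquad sk\le n,\qquad k\epsilon\le2+\ln a,\quad\text{where }a=\lfloor d/s\rfloor .
\end{equation}
Form $s$ disjoint blocks of $a$ coordinates. Independently for each block, choose uniformly one of the $2a$ vectors $\pm(S_1/2)e_i$ with $i$ in the block, and assign it to $k$ records reserved for that block. The remaining records are zero. Guess the choice of a block by taking the possible value of $\bar y$ on that block that is nearest to the restriction of $\mu\hat x$.

Fix the choices of all other blocks. Let $P_\xi(\xi')$ be the probability of guessing $\xi'$ when the choice is $\xi$. Privacy applied $k$ times gives $P_\xi(\xi)\le e^{k\epsilon}P_{\xi'}(\xi)$. Summing over all pairs $\xi\ne\xi'$ shows that the average success probability $\gamma$ satisfies $(2a-1)\gamma\le e^{k\epsilon}(1-\gamma)$. By \eqref{eq:sk}, $1-\gamma\ge1/(1+e^2)\ge1/9$.

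The possible values are at least $\sqrt2\,kS_1/(2n)$ apart. A wrong guess thus implies a squared error of at least $k^2S_1^2/(8n^2)$ on that block. Summing over the blocks, the average objective error is at least
\[
\frac{S_1^2}{144\mu}\cdot\frac{sk^2}{n^2}.
\]
It remains to satisfy \eqref{eq:sk} with $sk^2/n^2\ge\frac14\min\{1,\ln(1+u)/(n\epsilon)\}$, where $u=d/(n\epsilon)$.

If $u\le1$, take $s=d$ and $k=\lfloor1/\epsilon\rfloor$. Then \eqref{eq:sk} holds and $sk^2/n^2\ge u/(4n\epsilon)$.

If $u>1$, put $\lambda=1+\ln\lfloor u\rfloor\ge\frac12\ln(1+u)$. When $\lambda\le n\epsilon$, take $k=\lceil\lambda/\epsilon\rceil\le n$ and $s=\lfloor n/k\rfloor\le n\epsilon$. Then $a\ge\lfloor u\rfloor$ and $k\epsilon\le\lambda+1$, so \eqref{eq:sk} holds, and $sk^2/n^2\ge k/(2n)\ge\lambda/(2n\epsilon)$. When $\lambda>n\epsilon$, take $s=1$ and $k=n$. Then \eqref{eq:sk} holds because either $n\epsilon<1$, or $u\le d$ and $n\epsilon<\lambda\le1+\ln d$. \qed

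\subsection{Proof of Lemma \ref{lem:cone}}\label{app:cone}

For $v=0$, we have $\delta_0=\omega_0\varphi_0$. Let $v\ne0$, $s=\norm v_0$ and $a=x_v-x_{v^-}$. The vector $v-v^-$ has $L_1$ norm $s$ but Euclidean norm only $\sqrt s$. By \eqref{eq:xv}, strong convexity and \eqref{eq:par},
\begin{equation}\label{eq:step}
\frac{\norm a}\sigma\le\frac{(\sqrt s+2)\tau}{\mu\sigma}\le\frac h4\sqrt{\frac{sd}\ell}=\frac{hs}{t_v}\le\frac14 .
\end{equation}
Suppose that $\delta_v(z)>0$, and put $\zeta=z-x_{v^-}$. Since $v^-\prec v$, we have $p_v(z)>p_{v^-}(z)$, that is, $\norm\zeta-\norm{\zeta-a}>hs\sigma$. In particular, $\zeta$ and $a$ are nonzero. The Cauchy--Schwarz inequality gives $\norm{\zeta-a}\ge\norm\zeta-a^\top\zeta/\norm\zeta$, and so
\[
a^\top\zeta/\norm\zeta>hs\sigma\ge t_v\norm a .
\]
Hence $t_v<1$, the index $v$ is active, and $z\in\mathcal K_v$.

By Theorem \ref{thm:cap}, the mass of $\mathcal K_v$ under $\varphi(\cdot-x_{v^-})$ is at most $e^{-dt_v^2/2}=e^{-8\ell s}$. Using \eqref{eq:step} again,
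\[
\delta_v(z)\le p_v(z)\le e^{-h\norm v_1+1/4}\varphi(z-x_{v^-})\le e^{-h\norm v_1+1/4-8\ell s}\varphi_v(z)\le\omega_v\varphi_v(z).
\]
Finally, the weights factor over the coordinates, so
\[
\sum_v\omega_v^{1/2}=\Big(1+\frac{2e^{-7\ell/2}}{e^{h/2}-1}\Big)^d\le\exp\Big(\frac{4d^2}\epsilon\Big(\frac\epsilon{3d}\Big)^{7/2}\Big)\le\exp(4\cdot3^{-7/2})\le1.1 .
\]
\qed

\subsection{Proof of Proposition \ref{prop:release}}\label{app:release}

\paragraph{Distribution.} By Lemma \ref{lem:cone}, the acceptance probabilities lie in $[0,1]$. Let $W=\sum_v\omega_v$. One round returns a point with subprobability density $\sum_v\delta_v/W=p/W$. So a round succeeds with probability $Z/W$, and the output has density $p/Z$.

\paragraph{Cost.} A round that draws $v$ makes one NAG run for each $v'\preceq v$; the starting points of these runs are among the points computed. By Lemma \ref{lem:cone}, the number of runs is at most
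\[
\#\{v':\omega_{v'}\ge\omega_v\}\le\sum_{v'}(\omega_{v'}/\omega_v)^{1/2}\le1.1\,\omega_v^{-1/2}.
\]
The rounds are independent and identically distributed. By Wald's identity and $Z\ge1$, the expected total number of runs is at most
\[
\frac WZ\sum_v\frac{\omega_v}W\cdot1.1\,\omega_v^{-1/2}\le1.21 .
\]
By Theorem \ref{thm:nag}, a run that starts at distance $R$ from its minimizer reaches \eqref{eq:xv} within $C\sqrt\kappa\ln(2+LR/\tau)$ gradient evaluations, including those of the stopping test. For $v\ne0$, we have $R\le(\sqrt d+1)\tau/\mu$. For $v=0$, we have $LR/\tau=d\kappa\mu\norm{x_{\rm init}-x^*}/(4\Delta)$. Both cases give the stated bound.

\paragraph{Moments.} Put $\rho=b/\mu=4\Delta/(\mu\epsilon)$. Since $Z\ge1$, the output density is at most $\varphi_0+\sum\omega_v\varphi_v$, where the sum is over the active $v\ne0$.

A vector $\xi$ with density $\varphi$ has a Gamma distributed norm, with shape $d$ and scale $\sigma$, and an independent uniform direction $\theta$. Hence $\EE\norm\xi^2=d(d+1)\sigma^2\le288\,\ell d\rho^2$. Theorem \ref{thm:cap} gives $\Pr[\norm\theta_\infty^2\ge t]\le2de^{-dt/2}$. Integrating, $\EE\norm\theta_\infty^2\le2(1+\ln(2d))/d\le4\ell/d$, and so $\EE\norm\xi_\infty^2\le C\ell^2\rho^2$. As $\norm{x_0-x^*}\le\tau/\mu\le\rho$, the contribution of $\varphi_0$ satisfies both claimed bounds.

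For an active $v\neq0$, conditioning on the cone does not change the law of the radius. Also, $\norm{x_{v^-}-x^*}\le(\norm{v^-}_1+1)\tau/\mu\le h\norm v_1\rho$. Therefore
\[
\int\norm{z-x^*}^2\varphi_v(z)\,dz\le C\ell d\rho^2\big(1+h^2\norm v_1^2\big).
\]
Since $1+t^2\le3e^{t/2}$ for $t\ge0$, we have $\omega_v(1+h^2\norm v_1^2)\le3e^{-7\ell/2}\omega_v^{1/2}$. By Lemma \ref{lem:cone}, all $v\ne0$ together contribute at most $C\ell d\rho^2e^{-7\ell/2}\le C\ell\rho^2$ to either moment. \qed

\subsection{Proof of Theorem \ref{thm:acc}}\label{app:acc}

Given $z_0,\dots,z_{k-1}$, the function $F_k$ arises by adding the same public quadratic to every loss. It thus satisfies Assumption \ref{as:sens} with the same $S_1$, and Assumption \ref{as:curv} with $\mu_k$ and $L_k$. Privacy follows from Propositions \ref{prop:relpriv} and \ref{prop:release}, Theorem \ref{thm:comp} and $\sum_k\epsilon_k\le\epsilon$.

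Let $x_k^*$ minimize $F_k$, and put $R_k=\norm{z_k-x_k^*}$. Since $\ln(3d/\epsilon_k)\le(k+2)\ell$, Proposition \ref{prop:release} gives
\begin{equation}\label{eq:Rk}
\EE R_k^2\le C\,\frac{(k+2)4^k\,\ell\,d\Delta^2}{\mu_k^2\epsilon^2}.
\end{equation}
Evaluating $F_{k+1}$ at $x_k^*$ shows that $\min F_{k+1}\le\min F_k+\frac72\mu_kR_k^2$. Moreover, $F\le F_K$ and $L_K\le2\mu_K$, so $F(z_K)\le\min F_K+\mu_KR_K^2$. Therefore
\[
\EE F(z_K)-F^*\le\frac72\sum_{k=0}^K\mu_k\,\EE R_k^2\le C\,\frac{\ell\,d\Delta^2}{\mu\epsilon^2}\sum_{k\ge0}(k+2)2^{-k},
\]
which is the error bound.

It remains to bound the cost. Stage $0$ starts at $\bar x$, and $\mu\norm{\bar x-x^*}/\Delta\le2n$ by \eqref{eq:start}. For $k\ge1$, adding the inequalities $F_k(x_k^*)\le F_k(x_{k-1}^*)$ and $F_{k-1}(x_{k-1}^*)\le F_{k-1}(x_k^*)$ gives $\norm{z_{k-1}-x_k^*}\le R_{k-1}$. We also have $2^K\le2\kappa^{1/3}$ and $L_k/\mu_k\le\kappa$. Proposition \ref{prop:release}, Jensen's inequality and \eqref{eq:Rk} now bound the expected cost of stage $k$ by $C\sqrt{L_k/\mu_k}\,\ln(3nd\kappa/\epsilon)$. Each evaluation of $\nabla F_k$ needs one evaluation of $\nabla F$, and
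\[
\sum_{k=0}^K\sqrt{L_k/\mu_k}\le\sum_{k=0}^K\big(1+8^{-k/2}\sqrt\kappa\big)\le C\sqrt\kappa .
\]
\qed

{\small
\begin{thebibliography}{99}

\bibitem{AZ} {\sc Z.~Allen-Zhu}, {\em How to make the gradients small stochastically: Even faster convex and nonconvex SGD}, in Advances in Neural Information Processing Systems, 2018.

\bibitem{AK} {\sc D.~Applegate and R.~Kannan}, {\em Sampling and integration of near log-concave functions}, in ACM Symposium on Theory of Computing, 1991.

\bibitem{ALD} {\sc H.~Asi, D.~Levy, and J.~C. Duchi}, {\em Adapting to function difficulty and growth conditions in private optimization}, arXiv:2108.02391, 2021.

\bibitem{AS} {\sc J.~Awan and A.~Slavkovi\'c}, {\em Structure and sensitivity in differential privacy: Comparing $K$-norm mechanisms}, arXiv:1801.09236, 2018.

\bibitem{Ball} {\sc K.~Ball}, {\em An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997.

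\bibitem{BST} {\sc R.~Bassily, A.~Smith, and A.~Thakurta}, {\em Private empirical risk minimization: Efficient algorithms and tight error bounds}, in IEEE Symposium on Foundations of Computer Science, 2014.

\bibitem{Beck} {\sc A.~Beck}, {\em First-Order Methods in Optimization}, SIAM, 2017.

\bibitem{BCSZ} {\sc C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik}, {\em Private algorithms can always be extended}, arXiv:1810.12518, 2018.

\bibitem{CMS} {\sc K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate}, {\em Differentially private empirical risk minimization}, Journal of Machine Learning Research, 12 (2011), pp.~1069--1109.

\bibitem{DR} {\sc C.~Dwork and A.~Roth}, {\em The algorithmic foundations of differential privacy}, Foundations and Trends in Theoretical Computer Science, 9 (2014), pp.~211--407.

\bibitem{FKT} {\sc V.~Feldman, T.~Koren, and K.~Talwar}, {\em Private stochastic convex optimization: Optimal rates in linear time}, in ACM Symposium on Theory of Computing, 2020.

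\bibitem{GTU} {\sc A.~Ganesh, A.~Thakurta, and J.~Upadhyay}, {\em Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets}, in Conference on Learning Theory, 2023.

\bibitem{GGKKM} {\sc B.~Ghazi, C.~Guzm\'an, P.~Kamath, R.~Kumar, and P.~Manurangsi}, {\em Differentially private optimization with sparse gradients}, arXiv:2404.10881, 2024.

\bibitem{KLM} {\sc R.~M. Karp, M.~Luby, and N.~Madras}, {\em Monte-Carlo approximation algorithms for enumeration problems}, Journal of Algorithms, 10 (1989), pp.~429--448.

\bibitem{KST} {\sc D.~Kifer, A.~Smith, and A.~Thakurta}, {\em Private convex empirical risk minimization and high-dimensional regression}, in Conference on Learning Theory, 2012.

\bibitem{KBGY} {\sc N.~Kuru, \c{S}.~\.{I}. Birbil, M.~G\"urb\"uzbalaban, and S.~Y{\i}ld{\i}r{\i}m}, {\em Differentially private accelerated optimization algorithms}, arXiv:2008.01989, 2020.

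\bibitem{LWMW} {\sc Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang}, {\em Purifying approximate differential privacy with randomized post-processing}, arXiv:2503.21071, 2025.

\bibitem{LS} {\sc L.~Lov\'asz and M.~Simonovits}, {\em Random walks in a convex body and an improved volume algorithm}, Random Structures and Algorithms, 4 (1993), pp.~359--412.

\bibitem{Lowy} {\sc A.~Lowy}, {\em Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails}, arXiv:2604.06492, 2026.

\bibitem{MT} {\sc F.~McSherry and K.~Talwar}, {\em Mechanism design via differential privacy}, in IEEE Symposium on Foundations of Computer Science, 2007.

\bibitem{Nes} {\sc Y.~Nesterov}, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{RA} {\sc M.~Reimherr and J.~Awan}, {\em KNG: The $K$-norm gradient mechanism}, arXiv:1905.09436, 2019.

\bibitem{SJ} {\sc A.~Sinclair and M.~Jerrum}, {\em Approximate counting, uniform generation and rapidly mixing Markov chains}, Information and Computation, 82 (1989), pp.~93--133.

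\bibitem{WA} {\sc A.~Watkins and R.~Arora}, {\em Differential privacy of gradient descent on perturbed objectives}, arXiv:2610.02716, 2026.

\end{thebibliography}
}
\end{document}
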